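\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\tf}{t_{\mathrm{f}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ui}{U_{\mathrm{i}}}
\newcommand{\Uf}{U_{\mathrm{f}}}
\newcommand{\pii}{\pi_{\mathrm{i}}}
\newcommand{\pif}{\pi_{\mathrm{f}}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{How fast may a minimum work protocol be in an oscillator bath?}
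\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Speed limits on control protocols have been advocated in stochastic thermodynamics because diffusion models rest on a separation of time scales. We determine which speed limit is needed for a classical particle linearly coupled to a Hamiltonian oscillator bath with a monotone frequency cutoff. We compute the limit of the minimum mean work as the bath memory time $\eps$ and the mass $m\geq\eps$ vanish, while the speed limit $V$ diverges at an arbitrary rate. The particle starts in equilibrium, and the target state is prescribed up to a positive tolerance. The dimension and the shape of the traps are arbitrary, subject to a stiffness bound which holds whenever trap frequencies are far below the cutoff. The limit is the optimal transport formula of the diffusion model with one change: the displacement of the mean is paid for over an effective horizon $\tau$ in place of the true horizon $\tf$. We have $\tau=\tf$ if and only if a truncated Krein integral of the bath spectrum tends to zero. For the exponential cutoff, $\tau=\tf+\frac{2}{\pi}\lim\eps\ln\ln V$. For the Debye cutoff, an elliptic integral relates $\tau$ to $\lim\eps\ln V$.
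\end{abstract}

\maketitle

\section{Introduction}

The optimal control of small systems is usually formulated for a diffusion process. In that setting the theory is well developed. Schmiedl and Seifert found the minimum work protocols of a harmonic trap \cite{ScSe}. For general potentials, the least dissipation in a time $\tf$ is the squared Wasserstein distance between the end states divided by $\tf$ \cite{AuMeMG11,AuGa}. This refined second law underlies the finite-time version of Landauer's principle.

The optimal protocols jump at both ends of the horizon. Muratore-Ginanneschi and Sanders \cite{MGSa} argue that a physical formulation must instead bound the rate of change of the potential by a speed limit $V$, see also \cite{AuMeMG12,SaMG}. One of their reasons is that the diffusion is only an effective description of a Hamiltonian system, valid when the protocol is slow compared with the bath. They solve the speed-limited diffusion problem for a moving Gaussian trap, and recover the transport value as $V$ tends to infinity.

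This leaves open a question that the diffusion model cannot answer. Convergence to a diffusion for each fixed protocol does not imply convergence of the infimum over protocols, because the optimal protocol may adapt to the bath. How large may $V$ be before the minimum work of the Hamiltonian system departs from that of the diffusion, and what replaces the refined second law afterwards?

We answer both questions for the oscillator bath of Ford, Kac, Mazur and Zwanzig \cite{FKM,Zw} with a monotone cutoff. The traps may be anharmonic, but they must not be too stiff, in the sense of (\ref{regime}) below. Theorem~\ref{main} gives the limit of the minimum work for every growth rate of $V$. The speed limit enters through a single number, an effective horizon $\tau\geq\tf$, which Theorem~\ref{horizon} evaluates. Within this class of traps, a speed limit is necessary exactly when Krein's integral of the bath spectrum diverges, as it does for the exponential, Gaussian and Debye cutoffs. The necessary limit is much weaker than time-scale separation suggests: $V$ may be any power of the cutoff frequency.

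White-noise and small-mass limits for a given potential are well studied, see, e.g., \cite{Ng}. Optimal protocols in baths with memory have been investigated mainly for moving traps and specific kernels \cite{Lo,To,LuZh}. Closest to our lower bound are the trade-off relations that Funo, Van Vu and Saito derive from Markovian embeddings \cite{FuVuSa}, see also \cite{DeKa}. To our knowledge, the limit of the optimal value under a growing speed limit has not been determined before, even for a harmonic trap.

Several of our tools are classical. The mechanism behind $\tau>\tf$ is superoscillation \cite{Be,FeKe}. The problem for the mean path is an analogue, for functions of exponential type, of the asymptotics of Christoffel functions with varying weights \cite{Tot}. Extremal subharmonic functions are standard in the theory of multipliers \cite{Ko}, and the use of H\"ormander's estimate to turn them into entire functions appears, e.g., in \cite{Co}.

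\section{The work functional in an oscillator bath}
\label{sec:model}

We set the temperature and the friction coefficient to one. Eliminating the oscillators gives, for a particle of mass $m$ in $\R^d$, the exact equation \cite{Zw}
\begin{align}
m\,\ddot q_t+(K*\dot q)_t+\nabla U_t(q_t)=\xi_t,
\qquad
K(t)=\frac1\pi\int_\R\dd\omega\,J_\eps(\omega)\cos\omega t .
\label{gle}
\end{align}
Here $(K*v)_t=\int_0^t\dd s\,K(t-s)v_s$. The components of $\xi$ are independent centred Gaussian processes with covariance $K$. We write $J_\eps(\omega)=J(\eps\omega)$ and assume throughout that the cutoff $J\geq0$ is even, integrable, non-increasing on $[0,\infty)$ and continuous at zero, with $J(0)=1$. Examples are the Drude cutoff $(1+\omega^2)^{-1}$, the exponential cutoff $e^{-|\omega|}$ and the Debye cutoff $\mathbf 1_{|\omega|\leq1}$. The corresponding diffusion model is
\begin{align}
\dd q_t=-\nabla U_t(q_t)\,\dd t+\sqrt2\,\dd w_t .
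\label{sde}
\end{align}

We fix smooth potentials $\Ui,\Uf$ with bounded Hessians, both bounded below by $c|q|^2-C$ for some $c>0$. Their Gibbs densities are $\pii,\pif$, and their free energy difference is $\Delta F$. The system starts in equilibrium: $q_0$ has law $\pii$, $\dot q_0$ is Maxwellian, and $q_0,\dot q_0,\xi$ are independent.

A \emph{protocol} is a potential $U_t(q)$ of class $C^2$ in $q$, with $U$ and $\nabla U$ locally Lipschitz, such that $U_0=\Ui$, $U_{\tf}=\Uf$ and
\begin{align}
|\partial_t\nabla U_t(q)|\leq V(1+|q|),
\qquad
|\nabla^2U_t(q)|\leq\kappa .
\label{limits}
\end{align}
For the moving trap $(q-\lambda_t)^2/2$, the first condition is the speed limit $|\dot\lambda_t|\leq V$ of \cite{MGSa}. The mean work $\Ex\int_0^{\tf}\dd t\,\partial_tU_t(q_t)$ equals
\begin{align}
\cW[U]=\Ex\big[\Uf(q_{\tf})-\Ui(q_0)\big]-\Ex\int_0^{\tf}\dd t\,\nabla U_t(q_t)\cdot\dot q_t .
\label{work}
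\end{align}
The proofs also use \emph{unrestricted protocols}, for which $\nabla U$ is only required to be continuous, and $\kappa$-Lipschitz in $q$. Their work is defined by (\ref{work}), which accounts for jumps at the ends.

We write $W_2$ for the quadratic Wasserstein distance, $D$ for the relative entropy and $\rho$ for the law of $q_{\tf}$. Given a target $\rho_\star$ with finite second moment and a tolerance $r\in(0,\infty]$, the minimum work is
\begin{align}
\cW^\star_\eps=\inf\big\{\cW[U]:\ U\text{ is a protocol and }W_2(\rho,\rho_\star)<r\big\}.
\end{align}
The choice $r=\infty$ leaves the final state free, as in \cite{ScSe}. Small $r$ corresponds to the conditional work minimisation of \cite{MGSa}, and to swift equilibration if $\rho_\star=\pif$.

\section{Minimum work under a speed limit}
\label{sec:results}

For $L\geq0$ we introduce the truncated Krein integral
\begin{align}
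\theta_\eps(L)=\frac2\pi\int_\R\dd\omega\,\frac{\Omega_\eps^L(\omega)}{1+\omega^2},
\qquad
\Omega_\eps^L=\min\Big\{\frac12\ln\frac1{J_\eps},\,L\Big\}.
\end{align}
It is non-decreasing and subadditive in $L$. For every $\delta>0$,
\begin{align}
\theta_\eps(L)\leq\ln\frac1{J(\delta)}+\frac{4\eps}{\pi}\int_\delta^\infty\dd\omega\,\frac{\Omega_1^L(\omega)}{\omega^2}.
\label{thetabound}
\end{align}
In particular, $\theta_\eps(L)\to0$ whenever $\eps\to0$ and $\eps L\to0$.

From now on $\eps\to0$ along a sequence, and $m,V,\kappa$ depend on $\eps$ in such a way that
\begin{align}
\eps\leq m\to0,\qquad V\to\infty,\qquad\kappa\to\infty,\qquad
\theta_\eps\big(\sqrt{\kappa/m}\big)\to0 .
\label{regime}
\end{align}
The last condition holds for every $J$ if the trap frequency $\sqrt{\kappa/m}$ is $o(1/\eps)$. There is no upper bound on $V$.

Let $\cS_\eps(L)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that $u\leq\Omega_\eps^L$ on $\R$ and $u(z)-\frac{\tf}{2}|\im z|$ is bounded above. We define the \emph{effective horizon}
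\begin{align}
\tau_\eps(L)=2\sup\{u(i):u\in\cS_\eps(L)\}.
\end{align}
The function $\frac{\tf}{2}|\im z|$ belongs to $\cS_\eps(L)$. Together with majorisation by the Poisson integral, this gives
\begin{align}
\tf\leq\tau_\eps(L)\leq\tf+\theta_\eps(L).
\label{taubound}
\end{align}
Finally, $a_\nu$ denotes the mean of a law $\nu$ minus the mean of $\pii$.

\begin{theorem}
\label{main}
Assume the hypotheses of Section~\ref{sec:model} and (\ref{regime}). Suppose that $\tau_\eps(\ln V)\to\tau\in[\tf,\infty]$, as is always true along a subsequence. Then
\begin{align}
\lim_{\eps\to0}\cW_\eps^\star=\Delta F+\inf_{W_2(\nu,\rho_\star)<r}\cG_\tau(\nu),
\end{align}
where
\begin{align}
\cG_\tau(\nu)=D(\nu\|\pif)+\frac{W_2^2(\pii,\nu)-|a_\nu|^2}{\tf}+\frac{|a_\nu|^2}{\tau}.
\label{G}
\end{align}
\end{theorem}

For $\tau=\tf$ this is the minimum work of the diffusion model \cite{AuMeMG11,AuGa}.

\begin{theorem}
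\label{horizon}
Let $J$ be as in Section~\ref{sec:model}, let $V\to\infty$, and write $\tau_\eps=\tau_\eps(\ln V)$ and $\theta_\eps=\theta_\eps(\ln V)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\tau_\eps\to\tf$ if and only if $\theta_\eps\to0$. Also, $\tau_\eps\to\infty$ if and only if $\theta_\eps\to\infty$.
\item For the exponential cutoff, $\tau_\eps=\tf+\frac2\pi\,\eps\ln\ln V+o(1)$.
\item For the Debye cutoff, $\tau_\eps=(1+o(1))\,b\,\tf$, where $b>1$ solves
\begin{align}
h(b):=\int_1^b\dd s\,\sqrt{\frac{b^2-s^2}{s^2-1}}=\frac{2\,\eps\ln V}{\tf}.
\label{debye}
\end{align}
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{main} in Sections~\ref{sec:fluct}--\ref{sec:proof} and Theorem~\ref{horizon} in \ref{app:horizon}. They have the following consequences under (\ref{regime}).

\begin{enumerate}[style=unboxed,leftmargin=0cm,label={\upshape\bfseries C-\roman*}]
\item Let $\Ui=q^2/2$ and $\Uf=(q-\ell)^2/2$. Then $D(\nu\|\pif)\geq(a_\nu-\ell)^2/2$ and $W_2(\pii,\nu)\geq|a_\nu|$, with equality for translates of $\pii$. For a free final state the limit is therefore $\ell^2/(\tau+2)$, in place of the value $\ell^2/(\tf+2)$ of \cite{ScSe}. For swift equilibration it tends to $\ell^2/\tau$ as $r\downarrow0$, in place of the value $\ell^2/\tf$ of \cite{MGSa}.

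\item Hence the diffusion model gives the correct minimum work for all transitions if and only if $\theta_\eps(\ln V)\to0$. This means $\ln V=o(1/\eps)$ for the Debye cutoff, $\ln V=o(1/\eps^2)$ for the Gaussian cutoff $e^{-\omega^2}$, and $\ln\ln V=o(1/\eps)$ for the exponential cutoff.

\item \label{nolimit} Suppose that we remove the speed limit at each $\eps$. The outcome depends on Krein's integral
\begin{align}
\int_1^\infty\frac{\dd\omega}{\omega^2}\,\ln\frac1{J(\omega)},
\label{krein}
\end{align}
which diverges exactly when the past of the noise determines its future \cite{DyMc}. If it diverges, Theorem~\ref{main} holds with $\tau=\infty$. If it converges, the theorem holds with $\tau=\tf$, and the stiffness bound may be removed as well. Indeed, the work is bounded below (Lemma~\ref{entropy}), so sufficiently large finite limits give the infimum to within $\eps$. In the first case we can also arrange $\theta_\eps(\ln V)\to\infty$. In the second, (\ref{thetabound}) gives $\sup_L\theta_\eps(L)\to0$.

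\item Speed never reduces the cost of changing the shape of the distribution. If a bit stored in two narrow wells at $\pm\ell$ is reset to one of them, then $W_2^2\simeq2\ell^2$ and $|a_\nu|^2\simeq\ell^2$. At most about half of the finite-time cost of erasure can be saved.
\end{enumerate}

\section{The cost of the fluctuations}
\label{sec:fluct}

We call a sequence $M_\eps\geq1$ \emph{moderate} if $\theta_\eps(\ln M_\eps)\to0$. Sums, products and fixed positive powers of moderate sequences are moderate. By (\ref{thetabound}) and (\ref{regime}), so are $1/\eps$, $1/m$, $K(0)$, $\kappa$ and $e^{\sqrt{\kappa/m}}$. The letter $M$ denotes a moderate sequence that may change from line to line, and $\|\cdot\|$ is the root mean square of a random variable.

For $v$ supported in $[0,\tf]$ we put $\hat v(z)=\int\dd t\,e^{izt}v_t$ and
\begin{align}
\cE[v]=\int_0^{\tf}\dd t\,v_t\cdot(K*v)_t=\frac1{2\pi}\int_\R\dd\omega\,J_\eps(\omega)|\hat v(\omega)|^2 .
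\end{align}
This is the energy left in the bath by a deterministic motion with velocity $v$. We also write $K(t-s)=\langle k_t,k_s\rangle$ for a continuous curve $k_t$ in a real Hilbert space. For example, $k_t=k(\cdot-t)\in L^2(\R)$ with $\hat k=\sqrt{2J_\eps}$.

\subsection{Separating the mean path}

\begin{lemma}
\label{stability}
Let $q,q'$ solve (\ref{gle}) for the same unrestricted protocol, with arbitrary random forces $g,g'$ in place of $\xi$. Then $\delta q=q-q'$ satisfies
\begin{align*}
\sup_{t\leq\tf}\big(\|\delta q_t\|+\|\delta\dot q_t\|\big)\leq M\Big(\|\delta q_0\|+\|\delta\dot q_0\|+\int_0^{\tf}\dd t\,\|g_t-g_t'\|\Big).
\end{align*}
Here $M$ depends neither on the protocol nor on the positive definite kernel $K$.
\end{lemma}

\begin{proof}
Let $N_t^2=\kappa\|\delta q_t\|^2+m\|\delta\dot q_t\|^2+\|\int_0^t\dd s\,k_s\,\delta\dot q_s\|^2$. The memory terms cancel in the time derivative, and
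\begin{align*}
N\dot N\leq2\kappa\|\delta q\|\|\delta\dot q\|+\|g-g'\|\|\delta\dot q\|
\leq\sqrt{\kappa/m}\,N^2+m^{-1/2}\|g-g'\|\,N .
\end{align*}
Gronwall's inequality concludes the proof.
\end{proof}

Let $x_t=\Ex q_t$ be the mean path. We compare $q$ first with $q'=0$, for which $g'_t=\nabla U_t(0)$, and then with an independent copy of $q$. This gives
\begin{align}
\|q_t\|+\|\dot q_t\|&\leq M\big(1+\sup_s|\nabla U_s(0)|\big),
\label{apriori}\\
\|q_t-x_t\|+\|\dot q_t-\dot x_t\|&\leq M .
\label{centred}
\end{align}
The second bound does not involve $V$. We can moreover change the mean path without affecting the fluctuations.

\begin{lemma}
\label{replace}
Let $U$ be an unrestricted protocol. Let $y$ be a $C^2$ path with the same endpoints as $x$ and with $\dot y_0=\dot y_{\tf}=0$. Define
\begin{align}
U^y_t(q)=U_t(q+x_t-y_t)-f_t\cdot q,
\qquad
f_t=m\ddot y_t+(K*\dot y)_t+\Ex\nabla U_t(q_t).
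\label{Uy}
\end{align}
Then $U^y$ generates the process $q-x+y$, which has the same final law as $q$, and
\begin{align*}
\cW[U^y]\leq\cW[U]-\cE[\dot x]+\cE[\dot y].
\end{align*}
\end{lemma}

\begin{proof}
The mean of (\ref{gle}) reads $m\ddot x+K*\dot x=-\Ex\nabla U_t(q_t)$, with $\dot x_0=0$. The first claim follows by substitution. Now split $-\Ex[\nabla U_t(q_t)\cdot\dot q_t]$ into a covariance and a product of means. The covariance is the same for both protocols. The product integrates to $\cE[\dot x]+m|\dot x_{\tf}|^2/2$ for $U$, and to $\cE[\dot y]$ for $U^y$.
\end{proof}

\subsection{A transport inequality}

The next lemma combines the relative entropy form of the dissipation \cite{KPV} with a splitting of the bath into incoming and outgoing waves, as in scattering theory \cite{LaPh}. We use Talagrand's inequality \cite{Ta}: $W_2^2(\mu,\Gamma)\leq2\sigma^2D(\mu\|\Gamma)$ if $\Gamma$ is Gaussian with covariance $\sigma^2\mathrm{Id}$.

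\begin{lemma}
\label{entropy}
Let $J_\eps\geq0$ be any even integrable function. Every unrestricted protocol satisfies $\cW[U]\geq\Delta F+D(\rho\|\pif)$. Suppose in addition that $J_\eps\geq\gamma|\hat\varphi|^2$, where $\gamma>0$ and $\varphi\in L^2$ is a probability density supported in $[0,\Lambda]$. Then
\begin{align}
\cW[U]\geq\Delta F+D(\rho\|\pif)+\frac{\gamma}{\tf+\Lambda}\Big(W_2(\pii,\rho)-\sqrt{2d\Lambda/\gamma}\Big)_+^2 .
\label{transport}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Represent the bath by $B_t=B_0+\int_0^t\dd s\,k_s\dot q_s$, where $B_0$ consists of $d$ independent white noises on the Hilbert space. Equation (\ref{gle}) becomes
\begin{align}
m\ddot q_t=-\nabla U_t(q_t)-B_t(k_t),\qquad\dot B_t=k_t\,\dot q_t .
\label{ham}
\end{align}
Let $P$ be the law of this process. Let $R$ be the law obtained by solving (\ref{ham}) backwards from independent final data: $q_{\tf}$ with law $\pif$, $\dot q_{\tf}$ Maxwellian and $B_{\tf}$ white. We claim that every finite vector $\Xi$ of linear combinations of variables $q_t$ and $B_t(g)$ satisfies
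\begin{align}
D(P_\Xi\|R_\Xi)\leq\cW[U]-\Delta F .
\label{kpv}
\end{align}
To see this, project $k_t$ and the vectors $g$ on a finite-dimensional subspace. The flow of (\ref{ham}) then preserves volume, and $(m|\dot q|^2+|B|^2)/2$ has derivative $-\nabla U_t\cdot\dot q$. Hence $\Ex\ln(\dd P/\dd R)$ equals the work minus $\Delta F$, and (\ref{kpv}) holds for the projected system by data processing. As the subspaces exhaust the Hilbert space, the projections of $k_t$ converge uniformly on $[0,\tf]$. By Gronwall's inequality the work converges, and $\Xi$ converges in mean square for both the forward and the backward dynamics. Lower semicontinuity of $D$ proves (\ref{kpv}). The choice $\Xi=q_{\tf}$ gives the first assertion.

\emph{Step 2.} The law of $q$ depends on $k$ only through $K$. We may therefore work in $L^2(\R)\oplus L^2(\R)$ with
\begin{align*}
k_t=\sqrt{2\gamma}\,\varphi(\cdot-t)\oplus k'(\cdot-t),\qquad \hat k'=\sqrt{2(J_\eps-\gamma|\hat\varphi|^2)} .
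\end{align*}
Write $B[s,t]=B(\mathbf 1_{[s,t]}\oplus0)/\sqrt{2\gamma}$. For white $B$ its law is $\Gamma_{t-s}$, the centred Gaussian with covariance $(t-s)\mathrm{Id}/(2\gamma)$. Put $Y_t=q_t-B_t[t,t+\Lambda]$, and let $\mu_t$ be its law under $P$.

At time $t$ the particle interacts with the first component of the bath only on $[t,t+\Lambda]$. For $0\leq s<t\leq\tf$ this implies
\begin{align*}
&B_t[s,t+\Lambda]-B_s[s,t+\Lambda]=q_t-q_s,\\
&B_t[s,t]=B_{\tf}[s,t],\qquad B_s[s+\Lambda,t+\Lambda]=B_0[s+\Lambda,t+\Lambda].
\end{align*}
Combining the three identities, we obtain
\begin{align}
Y_t-B_{\tf}[s,t]=Y_s-B_0[s+\Lambda,t+\Lambda].
\label{inout}
\end{align}
Under $P$, the variable $Y_s$ does not depend on the first component of $B_0$ beyond $s+\Lambda$. Both sides of (\ref{inout}) thus have law $\mu_s*\Gamma_{t-s}$.

\emph{Step 3.} Let $\delta=\tf/n$ and $t_j=j\delta$. Put $O_j=B_{\tf}[t_{j-1},t_j]$ for $j\leq n$, and $O_{n+1}=B_{\tf}[\tf,\tf+\Lambda]$. We take
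\begin{align*}
\Xi=(q_{\tf},O_{n+1},Y_{t_n},O_n,\dots,Y_{t_1},O_1).
\end{align*}
Under $R$, each $O_j$ is Gaussian and independent of the entries before it. For $j=n+1$ this holds by definition. For $j\leq n$, those entries involve the first component of $B_{\tf}$ only on $[t_j,\infty)$. Let $D_j$ be the mean relative entropy, with respect to this Gaussian, of the $P$-law of $O_j$ given the preceding entries. The chain rule and (\ref{kpv}) yield
\begin{align*}
D(\rho\|\pif)+\sum_{j=1}^{n+1}D_j\leq\cW[U]-\Delta F .
\end{align*}
Talagrand's inequality, applied conditionally, couples $O_j$ to a Gaussian independent of the preceding entries. In view of (\ref{inout}) and $Y_{\tf}=q_{\tf}-O_{n+1}$, we get
\begin{align*}
W_2^2(\mu_{t_{j-1}}*\Gamma_\delta,\,\mu_{t_j}*\Gamma_\delta)\leq\frac{\delta D_j}{\gamma},
\qquad
W_2^2(\mu_{\tf},\,\rho*\Gamma_\Lambda)\leq\frac{\Lambda D_{n+1}}{\gamma}.
\end{align*}
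Moreover $\mu_0=\pii*\Gamma_\Lambda$, and convolution does not increase $W_2$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
W_2^2(\pii*\Gamma_{\Lambda+\delta},\,\rho*\Gamma_{\Lambda+\delta})\leq\frac{\tf+\Lambda}{\gamma}\sum_jD_j .
\end{align*}
We let $n\to\infty$ and use $W_2(\nu,\nu*\Gamma_\Lambda)\leq\sqrt{d\Lambda/(2\gamma)}$.
\end{proof}

\subsection{A bound that is uniform in the speed}

If (\ref{krein}) diverges, no density $\varphi$ satisfies the hypothesis of Lemma~\ref{entropy}. We therefore add a weak high-frequency tail to the bath. A fast protocol could be very sensitive to this tail, so we first replace its mean path by a slow one.

For $l>0$ let $\omega_l=\inf\{\omega>0:J_\eps(\omega)<e^{-2l}\}$, and put $\omega_*=\eps^{-1/2}$. Integration over level sets gives
\begin{align}
\theta_\eps(L)=\frac4\pi\int_0^L\dd l\,\arctan\frac1{\omega_l}.
\label{layers}
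\end{align}

\begin{proposition}
\label{shape}
Assume (\ref{regime}), and consider a sequence of unrestricted protocols whose work is bounded above. Their final laws $\rho$ have bounded second moments, and there are laws $\rho'$ with $W_2(\rho,\rho')\to0$ such that
\begin{align*}
\cW[U]\geq\Delta F+\cG_\infty(\rho')+\cE[\dot x]-o(1).
\end{align*}
\end{proposition}

\begin{proof}
By Lemma~\ref{entropy}, $D(\rho\|\pif)$ is bounded. Since $\pif$ has Gaussian tails, so are the second moments of $\rho$.

Take $v\in C_c^\infty(0,\tf)$ with $\int v=1$, $\int v^2\to1/\tf$ and $C^1$ norm $O(1/\eps)$. Apply Lemma~\ref{replace} with $\dot y=a_\rho v$. Since $J\leq1$,
\begin{align}
\cW[U]\geq\cW[U^y]+\cE[\dot x]-|a_\rho|^2/\tf-o(1).
\label{slow}
\end{align}
By (\ref{centred}) and (\ref{Uy}), the new force is moderate:
\begin{align}
|\nabla U^y_t(0)|\leq\kappa\big(|y_t|+\|q_t-x_t\|\big)+|m\ddot y_t+(K*\dot y)_t|\leq M .
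\label{modforce}
\end{align}

For an integer $N\geq1$, run $U^y$ in the bath with spectrum
\begin{align*}
J'(\omega)=J_\eps(\omega)+e^{-2N}\sinc^2(e\,\omega/\omega_*),\qquad\sinc s=\frac{\sin s}{s}.
\end{align*}
We realise its noise as $\xi$ plus an independent process. By (\ref{apriori}) and (\ref{modforce}), position and velocity have norm at most $M$ in both baths. The extra noise and friction thus form a force of norm at most $Me^{-N}$. By Lemma~\ref{stability}, positions and velocities in the two baths differ by at most $Me^{-N}$, and so do the works (\ref{work}). Here $M$ is independent of $N$. We choose $N=\lceil\ln(M/\eps)\rceil$. The differences then tend to zero, and $\theta_\eps(N)\to0$. Let $\rho'$ be the final law in the modified bath.

Following Ingham \cite{In}, let $\varphi$ be the convolution of uniform densities for which
\begin{align*}
|\hat\varphi(\omega)|^2=\sinc^2(e\,\omega/\omega_*)\prod_{j=1}^N\sinc^2(e\,\omega/\omega_j).
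\end{align*}
For small $\eps$ we have $1\leq\omega_*\leq\omega_1$. By (\ref{layers}), the support of $\varphi$ has length
\begin{align*}
\Lambda=2e\Big(\frac1{\omega_*}+\sum_{j=1}^N\frac1{\omega_j}\Big)\leq2e\big(\sqrt\eps+\theta_\eps(N)\big)\to0 .
\end{align*}
We check that $\gamma|\hat\varphi|^2\leq J'$ with $\gamma=J(\sqrt\eps)\to1$. For $|\omega|\leq\omega_*$ this follows from $J_\eps\geq\gamma$. For $\omega_*<|\omega|<\omega_N$, let $j\geq1$ be the first index with $|\omega|<\omega_j$. Then $j$ factors are at most $e^{-2}$, while $J_\eps(\omega)\geq e^{-2j}$. For $|\omega|\geq\omega_N$, the added tail dominates $|\hat\varphi|^2$.

Now (\ref{transport}) gives $\cW[U^y]\geq\Delta F+D(\rho'\|\pif)+W_2^2(\pii,\rho')/\tf-o(1)$. We insert this in (\ref{slow}) and use $a_{\rho'}-a_\rho\to0$.
\end{proof}

\section{The cost of the mean path}
\label{sec:mean}

We now show that the least energy $\cE$ of a unit displacement, performed with velocities of size at most $V$, tends to $1/\tau$.

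\subsection{Two properties of the effective horizon}

\begin{lemma}
\label{flat}
\textup{(a)} If $\tau_\eps(\ln V)\to\tau$ and $M$ is moderate, then $\tau_\eps(\ln(MV))\to\tau$.

\textup{(b)} Every element of $\cS_\eps(L)$ is dominated by an element of the form
\begin{align}
u(z)=\frac{\tf}{2}|\im z|+\frac1\pi\int_\R\dd s\,\frac{|\im z|\,g(s)}{|s-z|^2},
\qquad0\leq g\leq\Omega^L_\eps,
\label{poisson}
\end{align}
with $u=g$ on $\R$. Uniformly in such $u$, in $L$ and in $|z|\leq\eps^{-1/4}$,
\begin{align}
u(z)=(1+o(1))\,u(i)\,|\im z|+o(1).
\label{flatness}
\end{align}
\end{lemma}

\begin{proof}
(a) The function $\tau_\eps$ is non-decreasing. Fix $\delta>0$. If $M\leq V^\delta$, division of $u$ by $1+\delta$ shows that $\tau_\eps(\ln(MV))\leq(1+\delta)\tau_\eps(\ln V)$. Otherwise $MV\leq M^{1+1/\delta}$, and (\ref{taubound}) gives $\tau_\eps(\ln(MV))\leq\tf+o(1)$.

(b) Given $u_0\in\cS_\eps(L)$, let $u_1=\max\{u_0,\frac{\tf}2|\im z|\}$ and $g=u_1|_\R$. The function (\ref{poisson}) is upper semicontinuous and harmonic off $\R$. It dominates $u_1$ and equals it on $\R$, so it is subharmonic. The part of the integral with $|s|\leq\omega_*$ lies between $0$ and $\frac12\ln(1/J(\sqrt\eps))=o(1)$. In the remaining part, $|s-z|^2=s^2(1+O(\eps^{1/4}))$. Thus $u(z)=(1+o(1))\beta|\im z|+o(1)$ for a number $\beta\geq\tf/2$ independent of $z$. Setting $z=i$ identifies $\beta$.
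\end{proof}

\subsection{The lower bound}

\begin{proposition}
\label{meanlower}
Let $V\geq1$ and $\tau_\eps(\ln V)\to\tau$. If $v$ is supported in $[0,\tf]$, with $\int|v|\leq MV$ and $\int v\to a$, then $\liminf\cE[v]\geq|a|^2/\tau$.
\end{proposition}

\begin{proof}
It suffices to treat a scalar $v$, with $a\neq0$, $\tau<\infty$ and $\cE[v]$ convergent to a finite limit. Let $F(z)=e^{-iz\tf/2}\hat v(z)$. The function
\begin{align*}
u(z)=\frac12\ln\int_{-1}^1\dd s\,|F(z+s)|^2
\end{align*}
is the logarithm of the norm of a holomorphic vector function, so it is subharmonic. For complex $z$ and real $\omega$ it obeys
\begin{align*}
u(z)\leq\frac{\tf}2|\im z|+\ln(MV)+C,
\qquad
u(\omega)\leq\frac12\ln\frac1{J_\eps(|\omega|+1)}+C .
\end{align*}
Fix $c\in(0,1)$. Outside a fixed interval we have $c|\omega|+1\leq|\omega|$, and inside it $J_\eps(c|\omega|+1)\to1$. After enlarging $C$, the function $u(cz)-C$ therefore belongs to $\cS_\eps(\ln(MV))$ for small $\eps$. Lemma~\ref{flat} gives, locally uniformly,
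\begin{align*}
u(z)\leq\frac{\tau}{2c}|\im z|+C+o(1).
\end{align*}
By the mean value inequality, $F$ is locally bounded uniformly in $\eps$. A subsequence converges to an entire function $F_0$ with $F_0(0)=a$ and $|F_0(z)|\leq Ce^{\tau|\im z|/(2c)}$. Fatou's lemma gives $\frac1{2\pi}\int_\R|F_0|^2\leq\lim\cE[v]$. By the Paley--Wiener theorem, $F_0=\hat v_0$ with $v_0\in L^2$ supported in an interval of length $\tau/c$. Since $\int v_0=a$, we get $\lim\cE[v]\geq\int|v_0|^2\geq c\,a^2/\tau$. Finally we let $c\uparrow1$.
\end{proof}

\subsection{Synthesis of nearly optimal paths}

We construct a motion confined to $[0,\tf]$ that leaves in the bath the same energy as a slow motion of longer duration. We use H\"ormander's estimate \cite[Theorem 4.4.2]{Ho}: for $\phi$ subharmonic on $\mathbb C$, the equation $\bar\partial H=f$ has a solution with
\begin{align}
\int_{\mathbb C}\frac{|H|^2e^{-2\phi}}{(1+|z|^2)^2}\leq\int_{\mathbb C}|f|^2e^{-2\phi},
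\label{hormander}
\end{align}
provided that the right-hand side is finite.

\begin{proposition}
\label{meanupper}
Let $\tau_\eps(\ln V)\to\tau$ and $\tf<T<\tau$. There are $c<1$ and smooth real functions $v$, supported in a fixed compact subset of $(0,\tf)$, such that
\begin{align*}
\int v=1,\qquad\|v\|_{C^2}\leq CV^c,\qquad\limsup\cE[v]\leq1/T .
\end{align*}
\end{proposition}

\begin{proof}
Choose $c\in(0,1)$ and finite $T',T''$ with $T<T'<c^2T''$ and $T''<\tau$. For small $\eps$ there is $u\in\cS_\eps(\ln V)$ of the form (\ref{poisson}) with $2u(i)=T''$. Indeed, we may take one with a larger value and form a convex combination with $\frac{\tf}2|\im z|$. The weight $\phi(z)=c\,u(cz)$ satisfies
\begin{align}
\phi(z)&=\big(c^2T''/2+o(1)\big)|\im z|+o(1)&&\text{for }|z|\leq\eps^{-1/4},\label{w1}\\
\phi(z)&\leq c\,\tf|\im z|/2+c\ln V&&\text{for all }z,\label{w2}\\
\phi(z)&\leq\Omega_\eps^{\ln V}(\omega)+C&&\text{for }\omega\in\R,\ |z-\omega|\leq1.\label{w3}
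\end{align}
The first two bounds follow from (\ref{flatness}) and (\ref{poisson}). For the third, split the integral defining $u(cz)$ at $|s|=\max\{|\omega|,2/(1-c)\}$. The inner part is at most $\Omega_\eps^{\ln V}(\omega)+o(1)$. In the outer part $|s-cz|\geq(1-c)|s|/2$, so this part is at most $Cu(i)$.

Fix a real $v_0\in C_c^\infty(-T'/2,T'/2)$ with $\int v_0=1$ and $\int v_0^2\leq1/T$. By (\ref{w1}), $|\hat v_0|e^{-\phi}\leq C(1+|z|)^{-2}$ on the disc $|z|\leq\eps^{-1/4}$. Let $\chi$ be a smooth cutoff supported in this disc, equal to one on the concentric disc of half the radius, with $|\nabla\chi|\leq1$. Solve $\bar\partial H=\hat v_0\,\bar\partial\chi$. The right-hand side of (\ref{hormander}) tends to zero.

The function $F=\chi\hat v_0-H$ is entire. It converges to $\hat v_0$ locally uniformly, because $\phi$ is locally bounded uniformly in $\eps$. Moreover $\int|F|^2e^{-2\phi}(1+|z|^2)^{-2}\leq C$. The mean value inequality on unit discs, with (\ref{w2}) and (\ref{w3}), gives
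\begin{align}
|F(z)|\leq C(1+|z|^2)\,V^ce^{c\,\tf|\im z|/2},
\qquad
J_\eps(\omega)|F(\omega)|^2\leq C(1+\omega^2)^2 .
\label{Fbounds}
\end{align}

Let $\eta$ be a fixed smooth probability density supported in $|t|\leq(1-c)\tf/4$. By the first bound and the Paley--Wiener--Schwartz theorem, $F\hat\eta$ is the transform of a smooth function supported in $|t|\leq(1+c)\tf/4$, with $C^2$ norm at most $CV^c$. Its integral is $F(0)\to1$. By the second bound and dominated convergence,
\begin{align*}
\frac1{2\pi}\int_\R\dd\omega\,J_\eps|F\hat\eta|^2\to\frac1{2\pi}\int_\R\dd\omega\,|\hat v_0\hat\eta|^2\leq\frac1T .
\end{align*}
We take the real part of this function, which does not increase the energy because $J$ is even. Normalising and translating by $\tf/2$ gives $v$.
\end{proof}

\section{Proof of the minimum work formula}
\label{sec:proof}

\subsection{No protocol does better}

Consider protocols that meet the target and whose work is bounded above. Passing to a subsequence, we may assume that $a_\rho$ converges. By (\ref{limits}), $|\nabla U_t(0)|\leq C+V\tf$, so (\ref{apriori}) gives $|\dot x_t|\leq MV$. Propositions~\ref{shape} and~\ref{meanlower} then yield
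\begin{align*}
\cW[U]\geq\Delta F+\cG_\tau(\rho')-o(1),\qquad W_2(\rho,\rho')\to0 .
\end{align*}
This is the required bound if $r=\infty$.

If $r<\infty$, fix $\nu_0$ with $W_2(\nu_0,\rho_\star)<r$ and $D(\nu_0\|\pif)<\infty$. By convexity of $W_2^2$, there are weights $s\to0$ such that $\nu=(1-s)\rho'+s\nu_0$ satisfies $W_2(\nu,\rho_\star)<r$. Convexity of $D$ and $W_2^2$, together with $a_\nu-a_{\rho'}\to0$, gives $\cG_\tau(\nu)\leq\cG_\tau(\rho')+o(1)$. This proves the lower bound in Theorem~\ref{main}.

\subsection{The bound is attained in the limit}

Fix $\nu$ with $W_2(\nu,\rho_\star)<r$ and $D(\nu\|\pif)<\infty$, and fix a small $\delta>0$. In \ref{app:ot} we construct a protocol $U$, independent of $\eps$, that steers the diffusion (\ref{sde}) to within $\delta$ of $\nu$ with work at most $\Delta F+\cG_{\tf}(\nu)+\delta$. It obeys (\ref{limits}) for small $\eps$. By \ref{app:limit}, its work and its final law under (\ref{gle}) converge to those under (\ref{sde}). Letting $\delta\downarrow0$ settles the case $\tau=\tf$.

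Now let $\tf<T<\tau$. By (\ref{taubound}), every moderate sequence is eventually smaller than any given positive power of $V$. Let $a=\lim a_\rho$, so that $|a-a_\nu|\leq\delta$. For our fixed protocol, (\ref{apriori}) gives $\|q_t\|+\|\dot q_t\|\leq M$. Proposition~\ref{meanlower}, used with $V=1$, shows that $\liminf\cE[\dot x]\geq|a|^2/\tf$. We apply Lemma~\ref{replace} with $\dot y=a_\rho v$, where $v$ comes from Proposition~\ref{meanupper}. The final law is unchanged, and
\begin{align}
\limsup\cW[U^y]\leq\Delta F+\cG_{\tf}(\nu)+\delta-|a|^2\Big(\frac1{\tf}-\frac1T\Big).
\label{saving}
\end{align}

It remains to meet the constraints. The stiffness is unchanged. We have
\begin{align*}
\dot f_t=m\dddot y_t+(K*\ddot y)_t+\frac{\dd}{\dd t}\Ex\nabla U_t(q_t).
\end{align*}
Hence $x-y$, $\dot x-\dot y$ and $\dot f$ are bounded by $MV^c$, and $|\partial_t\nabla U^y_t(q)|\leq MV^c(1+|q|)$. Also $f_0=\int\pii\nabla\Ui=0$, so $U^y_0=\Ui$.

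At the final time, $U^y_{\tf}=\Uf-f_{\tf}\cdot q$. We add the potential $\chi_tf_{\tf}\cdot q$, where $\chi_t$ rises linearly from $0$ to $1$ during a final interval of length $V^{-1/2}$. This interval lies after the support of $v$. On it, the Cauchy--Schwarz inequality gives $|(K*\dot y)_t|\leq\sqrt{2K(0)\cE[\dot y]}$. Thus $f$, the position, the velocity and the force all have norm at most $M$ there. By Lemma~\ref{stability}, the correction changes the work and the final law by at most $MV^{-1/2}\to0$. The total speed is at most $M(V^c+V^{1/2})\leq V$ for small $\eps$.

The corrected protocol is therefore admissible and obeys (\ref{saving}). Letting $\delta\downarrow0$ and $T\uparrow\tau$ completes the proof of Theorem~\ref{main}. \qed

\section{Conclusions}

For a linearly coupled oscillator bath with monotone cutoff, and under the stiffness condition (\ref{regime}), the refined second law is the limit of a Hamiltonian minimum work problem exactly when $\theta_\eps(\ln V)\to0$. When Krein's integral diverges, this confirms the view of \cite{MGSa} that a speed limit is part of the physical model: without one, the mean position can be displaced at no cost. When the integral converges, the bath imposes no speed limit on the validity of the minimum work formula. In either case the formula tolerates speeds far beyond the relaxation rate of the bath. Past the threshold, (\ref{G}) replaces it.

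Our analysis does not cover a mass that stays finite, nonlinear coupling to the bath, or a target imposed with zero tolerance at fixed $\eps$. Nor does it cover traps that violate (\ref{regime}). Such traps can amplify fluctuations beyond the bound (\ref{centred}), and it remains to determine at which stiffness, if any, the cost of changing shape starts to decrease.

\appendix
\section*{Appendices}
\setcounter{section}{0}

\section{The diffusion limit for a fixed protocol}
\label{app:limit}

We give a direct proof, since $K$ need not be integrable. Let $U$ be independent of $\eps$. Let $A$ solve $m\ddot A+K*\dot A=0$ with $A_0=0$ and $\dot A_0=1/m$. Conservation of energy gives $|\dot A|\leq1/m$. Equation (\ref{gle}) is equivalent to
\begin{align}
q_t=q_0+\zeta_t-\int_0^t\dd s\,A_{t-s}\nabla U_s(q_s),
\label{duhamel}
\end{align}
where $\zeta$ is the displacement of the free particle and is independent of $q_0$. By the fluctuation--dissipation theorem \cite{Ku}, $\dot\zeta$ is a centred stationary Gaussian process with covariance $\dot A_{|t-s|}$. Each component of $\zeta_t-\zeta_s$ thus has variance $2\int_0^{|t-s|}A$.

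The Laplace transform of $A$ is $\tilde A(p)=1/\big(p\,(mp+\tilde K(p))\big)$. The real part of $\tilde K(p)$ is the Poisson integral of $J$ at the point $i\eps p$. Hence $\tilde A(p)\to1/p$ for real $p>0$. Moreover there is $p_0>0$ such that $|\tilde A(p)|\leq2/|p|$ whenever $\re p>0$ and $\eps|p|\leq p_0$. Elsewhere $|\tilde A|\leq\eps|p\tilde A|/p_0$. Plancherel's identity on the line $\re p=1$ gives
\begin{align*}
\int_0^\infty\dd t\,e^{-2t}A_t^2\leq2+\frac{\eps^2}{2p_0^2m^2}\leq C .
\end{align*}
Therefore $A\to1$ weakly in $L^2(0,\tf)$.

The increments of $\zeta$ have variance at most $C|t-s|^{1/2}$, and this variance tends to $2|t-s|$. By Kolmogorov's criterion, $\zeta\to\sqrt2\,w$ in law on $C[0,\tf]$, and all moments of $\sup|\zeta|$ are bounded. We realise the convergence almost surely, and let $q^0$ solve (\ref{sde}). Then $\int_0^t\dd s\,(A_{t-s}-1)\nabla U_s(q^0_s)\to0$ uniformly in $t$, because $A-1$ is tested against a compact subset of $L^2$.

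The Cauchy--Schwarz and Gronwall inequalities applied to (\ref{duhamel}) now give $\sup|q-q^0|\to0$ and $\sup|q|\leq C(1+|q_0|+\sup|\zeta|)$. The convergence thus holds in mean square. The final law converges in $W_2$, and the work converges because $\partial_tU$ is continuous in $q$ with quadratic growth.

\section{Nearly optimal protocols of the diffusion model}
\label{app:ot}

We regularise the construction of \cite{AuMeMG11,AuGa} so that it obeys (\ref{limits}) with finite constants. By truncation we may assume that $\nu$ has bounded density and bounded support.

By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vi}, a convex Lipschitz function $\psi$ has a gradient that pushes $\pii$ to $\nu$. Its Alexandrov Hessian satisfies $\pii=\nu(\nabla\psi)\det\nabla^2\psi$ almost everywhere. In particular $\ln\det\nabla^2\psi\geq-C(1+|q|^2)$. Define
\begin{align*}
\psi_n(q)=\chi\big(q/(C_0n)\big)\,\psi^{(n)}(q)+|q|^2/n,
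\end{align*}
where $\psi^{(n)}$ is a mollification of $\psi$ at scale $1/n$, and $\chi$ is a smooth cutoff equal to one on the unit ball. The derivatives of the cutoff contribute $O(1/(C_0n))$ to the Hessian. For large $C_0$ we thus have $\nabla^2\psi_n\geq1/n$. Also $\nabla\psi_n\to\nabla\psi$ in $L^2(\pii)$.

On $|q|\leq C_0n$, Jensen's inequality bounds $\ln\det\nabla^2\psi_n$ below by the mollification of $\ln\det\nabla^2\psi$. Elsewhere it is at least $-d\ln n$. The image $\nu_n$ of $\pii$ under $\nabla\psi_n$ satisfies
\begin{align*}
D(\nu_n\|\pif)=\int\pii\,\big(\ln\pii-\ln\det\nabla^2\psi_n-\ln\pif(\nabla\psi_n)\big).
\end{align*}
Fatou's lemma gives $\limsup D(\nu_n\|\pif)\leq D(\nu\|\pif)$, and $\nu_n\to\nu$ in $W_2$.

Fix a large $n$. The maps $S_t=(1-t/\tf)\,\mathrm{id}+(t/\tf)\nabla\psi_n$ are smooth gradient diffeomorphisms, and they are dilations outside a ball. Let $\rho_t$ be the image of $\pii$ under $S_t$. The velocity field $\dot S_t\circ S_t^{-1}=(\mathrm{id}-S_t^{-1})/t$ is a gradient $\nabla\phi_t$. The potential $U_t=-\ln\rho_t-\phi_t$ drives (\ref{sde}) along $\rho_t$. Outside a ball its force is that of a dilate of $\Ui$ plus a linear term, so (\ref{limits}) holds with finite constants.

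Including the two endpoint jumps, the work is
\begin{align*}
\int(\nu_n\Uf-\pii\Ui)-\int_0^{\tf}\dd t\int\rho_t\,\nabla U_t\cdot\nabla\phi_t
=\Delta F+D(\nu_n\|\pif)+\frac{W_2^2(\pii,\nu_n)}{\tf}.
\end{align*}
We finally replace the jumps by linear interpolations over short intervals. As their length tends to zero, the paths converge uniformly in mean square. The work and the final law converge as well.

\section{Explicit evaluation of the effective horizon}
\label{app:horizon}

We prove Theorem~\ref{horizon}, writing $L=\ln V$. For $b>1$ and $\im z\geq0$, let
\begin{align*}
G_b(z)=\im\int_0^z\dd s\,\sqrt{\frac{b^2-s^2}{1-s^2}},\qquad G_b(\bar z)=G_b(z),
\end{align*}
with the root positive on $(-1,1)$. On the real axis the root is positive in the interior of $E=[-1,1]\cup\{|s|\geq b\}$ and imaginary outside $E$. Its real part is the upward normal derivative of $G_b$. Hence $G_b$ is continuous and subharmonic, and it is harmonic off $E$.

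On $\R$, the function $G_b$ vanishes for $|s|\leq1$, increases with $|s|$, and equals $h(b)$ for $|s|\geq b$. The difference $G_b-|\im z|$ is bounded, and $G_b(i\sigma)=b\sigma(1+O(\sigma^2))$ as $\sigma\downarrow0$, uniformly in $b$. The function $h$ increases continuously from $0$ to $\infty$.

\subsection{General cutoff}

Let $l_0=\frac12\ln(1/J(\sqrt\eps))=o(1)$, so that $\omega_l\geq\omega_*$ for $l>l_0$. By (\ref{layers}),
\begin{align*}
I:=\int_{l_0}^L\frac{\dd l}{\omega_l}\geq\frac\pi4\,\theta_\eps-o(1).
\end{align*}
Fix $b>1$, put $\sigma=\min\{\tf/2,\,I/h(b)\}$, and consider
\begin{align*}
u(z)=\frac\sigma I\int_{l_0}^L\dd l\,G_b(z/\omega_l)+\Big(\frac{\tf}2-\sigma\Big)|\im z| .
\end{align*}
For real $\omega$, the integrand is at most $h(b)$, and it vanishes unless $l\leq\Omega_\eps^L(\omega)$. Thus $u\in\cS_\eps(L)$. Evaluating at $z=i$ gives
\begin{align*}
\tau_\eps\geq\tf+(b-1)\min\Big\{\tf,\frac{\pi\,\theta_\eps}{2h(b)}\Big\}-o(1).
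\end{align*}
Since $b$ is arbitrary, this inequality and (\ref{taubound}) prove (i).

\subsection{Exponential cutoff}

Here $\Omega_\eps^L=\min\{\eps|\omega|/2,L\}$, and direct integration gives $\theta_\eps=\frac2\pi\eps\ln L+o(1)$. With (\ref{taubound}), this is the upper bound in (ii).

For the lower bound let $X=\pi L/\eps$ and $p=|\im z|-i\re z$, and take
\begin{align*}
u(z)=\frac{\tf}2|\im z|+\frac\eps\pi\re\big[p\ln(1+X/p)\big].
\end{align*}
The second term is bounded. On $\R$ it equals $\frac\eps\pi|\omega|\arctan(X/|\omega|)\leq\Omega^L_\eps(\omega)$. The function $u$ is harmonic off $\R$, and its upward normal derivative is
\begin{align*}
\frac{\tf}2+\frac\eps\pi\Big(\frac12\ln\Big(1+\frac{X^2}{\omega^2}\Big)-\frac{X^2}{X^2+\omega^2}\Big)\geq\frac{\tf}2-\frac\eps\pi .
\end{align*}
Hence $u\in\cS_\eps(L)$ for small $\eps$. Since $2u(i)=\tf+\frac2\pi\eps\ln(1+X)$, assertion (ii) follows.

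\subsection{Debye cutoff}

With $b$ as in (\ref{debye}), the function $u_\star(z)=\frac{\tf}{2\eps}G_b(\eps z)$ belongs to $\cS_\eps(L)$ and equals $\Omega_\eps^L$ on $E/\eps$. For any $u\in\cS_\eps(L)$, the difference $u-u_\star$ is bounded above, subharmonic off $E/\eps$ and non-positive on $E/\eps$. The extended maximum principle gives $u\leq u_\star$. Therefore $\tau_\eps=2u_\star(i)=b\,\tf(1+O(\eps^2))$, which proves (iii). \qed

\end{document}
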